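\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand*{\transp}{\mathsf{T}}
\newcommand*{\B}{\mathcal{B}}
\newcommand*{\F}{\mathcal{F}}
\newcommand*{\C}{\mathbb{C}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\tr}{\operatorname{tr}}
\newcommand*{\re}{\operatorname{Re}}
\newcommand*{\Sym}{\mathrm{Sym}}
\newcommand*{\dbar}{\bar\partial}
\newcommand*{\inner}[2]{\langle #1,#2\rangle}

\title{Convergence and computability of semidefinite programs over symmetric tensor powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\B$ be a matrix $\ast$-algebra, and consider the density matrices in $\B^{\otimes n}$ that remain positive semidefinite under the $n$-th tensor powers of finitely many linear maps. Gijswijt's block diagonalization of $\Sym^n(\B)$ reduces permutation-invariant optimization over this set to programs of size polynomial in $n$. We study the limit $n\to\infty$ when the objective is a tensor power, or the relative entropy of a tensor power. Suppose that the maps are injective, preserve adjoints and traces, and send some positive definite matrix to positive definite matrices. We prove that the normalized optima then converge with error $O(n^{-\delta})$, where $\delta>0$ depends on the dimensions. For fixed maps with algebraic entries, the limits can therefore be approximated in time polynomial in the inverse of the error. This includes the regularized relative entropy of entanglement with respect to PPT states, in every fixed dimension. Without the hypotheses on the maps, no algorithm approximates the limits, even for linear programs.
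\end{abstract}

\section{Introduction}
A \emph{system} on a unital matrix $\ast$-algebra $\B$ is a list of linear maps $\Phi_j:\B\to\B_j$, $j=0,\ldots,s$, into unital matrix $\ast$-algebras, such that $\Phi_j(X^*)=\Phi_j(X)^*$ and $\Phi_0$ is the identity. It defines the convex sets
\begin{equation}
\F_n:=\{\sigma\in\B^{\otimes n}\mid \tr\sigma=1,\ \Phi_j^{\otimes n}(\sigma)\succeq0\text{ for }j=0,\ldots,s\}.
\end{equation}
Delsarte's inequalities \cite{Delsarte} have this form, with $\B$ commutative and $\Phi_1$ the MacWilliams transform. When $\Phi_1$ is the partial transpose, $\F_n$ is the set of states with positive partial transpose (PPT) on $n$ copies of a bipartite quantum system.

For a nonzero $C\succeq0$ and a density matrix $\rho$ in $\B$, put
\begin{equation}\label{programs}
v_n(C):=\max_{\sigma\in\F_n}\tr(\sigma C^{\otimes n}),\qquad
D_n(\rho):=\min_{\sigma\in\F_n}\tr\rho^{\otimes n}(\log\rho^{\otimes n}-\log\sigma).
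\end{equation}
By convexity, $\sigma$ may be taken in the algebra $\Sym^n(\B)$ of symmetric tensors. Gijswijt \cite{Gijswijt}, generalizing the work of Schrijver \cite{Schrijver} on binary codes, showed how to block diagonalize this algebra in time polynomial in $n$. The same reduction is now used in quantum information theory \cite{BerghParentin,FST}.

In most applications one wants to know the limits
\begin{equation}
v(C):=\sup_n v_n(C)^{1/n},\qquad D(\rho):=\inf_n D_n(\rho)/n.
\end{equation}
For PPT states, $D(\rho)$ is a standard measure of entanglement. By the generalized quantum Stein lemma \cite{BrandaoPlenio,HayashiYamasaki,Lami}, it is the optimal exponent for distinguishing $\rho^{\otimes n}$ from all of $\F_n$. Since $\F_n\otimes\F_{n'}\subseteq\F_{n+n'}$, each finite program bounds its limit from one side. The difficulty is to bound the limit from the other side, and so to know how large $n$ has to be.

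Fang, Fawzi and Fawzi \cite{FFF} solved this problem for families of sets whose support functions are submultiplicative. That assumption forces $v_n=v_1^n$, which fails for PPT states. In the PPT case $D(\rho)$ has been determined for special states, such as Werner states \cite{Audenaert}. We know of no earlier algorithm, of any running time, that approximates it for all states.

Call a system \emph{regular} if every $\Phi_j$ is injective and trace preserving, and there is a density matrix $\sigma_0\in\B$ with $\Phi_j(\sigma_0)\succ0$ for all $j$. Our main result (Theorem \ref{thm:rate}) is that for a regular system
\begin{equation}
0\le\log v(C)-\tfrac1n\log v_n(C)\le Kn^{-\delta},\qquad
0\le\tfrac1nD_n(\rho)-D(\rho)\le Kn^{-\delta}.
\end{equation}
The constants $K,\delta>0$ can be computed from the system and do not depend on $C$ or $\rho$. Together with the block diagonalization, this gives a polynomial time approximation scheme for both limits, for each fixed regular system with algebraic entries (Theorem \ref{thm:algorithm}). Our exponent $\delta$ is small and depends on the dimensions, so the scheme is not meant to be practical.

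Some hypothesis is needed. For general systems we show that no algorithm can distinguish $v(C)=0$ from $v(C)\ge\frac12$, even when all the algebras are commutative (Theorem \ref{thm:undecidable}).

The main step is to turn a feasible solution of arbitrary length $N$ into one of length $n$ with almost the same exponents. A symmetric tensor is a form $W$ of degree $N$, and we would like to take $W^{n/N}$. We smooth $\frac1N\log|W|$ and use the $\dbar$-method of H\"ormander and Wermer \cite{HW} to find a form of degree $n$ that grows accordingly. Its feasibility is proved with an approximate reproducing formula. This last argument is a quantitative version of the method of Catlin and D'Angelo \cite{CD} and Varolin \cite{Varolin} for large powers of a fixed Hermitian polynomial. Tan and To \cite{TanTo} have applied that theory to polynomials with positive coefficients.

Section \ref{sec:examples} contains examples: PPT states, states with nonnegative Wigner function, and linear programming bounds for the energy of codes. The bounds of Delsarte and Schrijver for a given minimum distance have further constraints and are not of the form (\ref{programs}). For the rate of Delsarte's bound, see the work of Salmon \cite{Salmon}, which also uses subharmonic functions.

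\section{Preliminaries}
\subsection{Notation}
A density matrix is a positive semidefinite matrix of trace one. Logarithms are natural. For $X\in\B^{\otimes n}$ define
\begin{equation}
W_X(Z):=\tr(XZ^{\otimes n}),\qquad Z\in\B.
\end{equation}
The map $X\mapsto W_X$ is a bijection from $\Sym^n(\B)$ to the forms of degree $n$ on $\B$. A symmetric tensor $X$ is Hermitian if and only if $W_X(Z^*)=\overline{W_X(Z)}$. If $X\succeq0$ and $0\preceq Z\preceq Z'$, then $0\le W_X(Z)\le W_X(Z')$. The adjoint $\Phi^\dagger$ of a linear map is defined by $\tr(X\Phi^\dagger(Y))=\tr(\Phi(X)Y)$.

\begin{lemma}\label{lem:kernel}
A Hermitian $X\in\Sym^n(\B)$ is positive semidefinite if and only if $(a,b)\mapsto W_X(b^*a)$ is a positive semidefinite kernel on $\B$.
\end{lemma}
\begin{proof}
The tensors $a^{\otimes n}$ span $\Sym^n(\B)$. So the kernel is positive semidefinite exactly when $\tr(XA^*A)\ge0$ for all $A\in\Sym^n(\B)$. This holds if $X\succeq0$. For the converse, let $A$ run over the spectral projections of $X$.
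\end{proof}

For a regular system, the constants implied by $O(\cdot)$, the positive constants denoted by $c$, and the meaning of ``large $n$'' depend only on the following data: the orders of the matrices, and an upper bound for the norms of the $\Phi_j$, of their inverses on their images, and of the $\Phi_j(\sigma_0)^{-1}$. All estimates below are explicit, so the constants can be computed from these data. The value of $c$ may change from line to line.

\subsection{Complex analysis}
We write points of $\C^m$ as $z=x+iy$ with $x,y\in\R^m$. We use two standard estimates, \cite[Theorem 4.4.2]{Hormander} and \cite[Lemma 4.4]{HW}.

\begin{theorem}[H\"ormander]\label{thm:hormander}
Let $\varphi$ be plurisubharmonic on $\C^m$, and let $g$ be a $\dbar$-closed $(0,1)$-form with $\int|g|^2e^{-\varphi}<\infty$. Then there is a function $E$ with $\dbar E=g$ and
\[
\int|E|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}.
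\]
\end{theorem}

\begin{lemma}[H\"ormander--Wermer]\label{lem:pointwise}
If $E$ is smooth on the ball $S\subseteq\C^m$ with centre $z$ and radius $\varrho$, then $|E(z)|=O\bigl(\varrho^{-m}\|E\|_{L^2(S)}+\varrho\sup_S|\dbar E|\bigr)$.
\end{lemma}

We will only be able to smooth functions in real directions. For plurisubharmonic functions this also gives some regularity in the imaginary directions.

\begin{lemma}\label{lem:lipschitz}
Let $\varphi$ be continuous and plurisubharmonic on $\C^m$, with $|\varphi|\le L$ within distance $5$ of $z_0$. Let $\kappa$ be a smooth real function supported in the unit ball of $\R^m$. Then $\psi(z):=\int\varphi(z+t)\kappa(t)\,dt$ is Lipschitz near $z_0$ with constant $O(L\|\kappa\|_{C^2})$.
\end{lemma}
\begin{proof}
By adding a multiple of a fixed bump function, we can write $\kappa$ as a difference of two nonnegative functions of $C^2$-norm $O(\|\kappa\|_{C^2})$, supported in the ball of radius $2$. It suffices to treat these. Then $\psi$ is plurisubharmonic. Within distance $2$ of $z_0$, it is bounded by some $H=O(L\|\kappa\|_{C^2})$, and so are its first and second derivatives in real directions. For a real unit vector $\xi$ we have $\partial_\xi^2\psi+\partial_{i\xi}^2\psi\ge0$ as distributions. Hence $\psi+H|y-y_0|^2$ is convex in $y$. A convex function bounded by $O(H)$ on a unit ball is $O(H)$-Lipschitz near the centre.
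\end{proof}

\section{Regular systems}
Fix a regular system, and let $m:=\dim\B-1$. We may assume $m\ge1$. The maps $\Phi_j^\dagger:\B_j\to\B$ are surjective and send $I$ to $I$. Put $\ell(Z):=\tr(\sigma_0Z)$, and identify $\ker\ell$ with $\C^m$ through an orthonormal basis of Hermitian matrices. Then $\R^m$ is the Hermitian part of $\ker\ell$. Forms $W$ of degree $n$ on $\B$ correspond to polynomials $z\mapsto W(I+z)$ of degree at most $n$ on $\C^m$.

Let $n$ be large, and set
\begin{equation}\label{parameters}
\varepsilon:=n^{-\gamma},\quad \beta:=\varepsilon\log(1/\varepsilon),\quad M:=\varepsilon^{-m-5},\quad r:=\varepsilon^4/M,\quad\eta:=\varepsilon^3r^2.
\end{equation}
Note that $Mr^3=\varepsilon\eta$. We choose $\gamma>0$ so small that, for each of the numbers $d=\dim\B_j-1$,
\begin{equation}\label{gamma}
\gamma\le\frac1{8d+12},\qquad M^{d+1}\le n^{1/8},\qquad\eta\ge n^{-1/2}.
\end{equation}

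By surjectivity there is a $c$ such that every $t\in\R^m$ with $|t|\le c\varepsilon$ has, under each $\Phi_j^\dagger$, a Hermitian preimage $t_j$ of operator norm at most $\varepsilon/2$. Let $\kappa$ be a fixed smooth probability density on the unit ball, rescaled to the ball $|t|\le c\varepsilon$. For a density matrix $\sigma\in\B^{\otimes N}$ define
\begin{equation}\label{defu}
u_\sigma(z):=\int\max\Bigl\{\tfrac1N\log\bigl|W_\sigma(I+(1-\varepsilon)z+t)\bigr|,\ \log\tfrac\varepsilon2\Bigr\}\kappa(t)\,dt .
\end{equation}
Suppose that $Z=I+x\succeq0$. At $z=x$ the argument of $W_\sigma$ lies between $(1-\varepsilon)Z+\frac\varepsilon2I$ and $Z+2\varepsilon I$. So the maximum is attained by its first term, and
\begin{equation}\label{sandwich}
\tfrac1N\log W_\sigma(Z)+\log(1-\varepsilon)\le u_\sigma(x)\le\tfrac1N\log W_\sigma(Z+2\varepsilon I).
\end{equation}

\begin{theorem}\label{thm:shorten}
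Let the system be regular and let $n$ be large. For every $N$ and every density matrix $\sigma\in\B^{\otimes N}$ there is a $\tau\in\Sym^n(\B)$ with the following properties.
\begin{enumerate}
\item[(i)] $\Phi_j^{\otimes n}(\tau)\succeq0$ for every $j$ such that $\Phi_j^{\otimes N}(\sigma)\succeq0$.
\item[(ii)] $\frac1n\log W_\tau(I+x)=u_\sigma(x)+O(\beta)$ for all $x\in\R^m$ with $I+x\succeq0$.
\item[(iii)] If $Y\in\Sym^n(\B)$ is positive semidefinite and $W_Y(Z)\le W_\tau(Z)$ for all $Z\succeq0$, then $Y\preceq n^{O(1)}\tau$.
\end{enumerate}
The constants are independent of $N$ and $\sigma$.
\end{theorem}

The proof occupies the next two subsections. Symmetrizing $\sigma$ does not change $W_\sigma$, so we assume that $\sigma$ is symmetric. We call $j$ \emph{active} if $\Phi_j^{\otimes N}(\sigma)\succeq0$. The index $0$ is always active.

\subsection{Construction of $\tau$}
Give $\B_j$ the inner product
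\[
\inner ab:=\tr(\Phi_j(\sigma_0)b^*a)=\ell(\Phi_j^\dagger(b^*a)).
\]
When $\inner ab\ne0$, define
\begin{equation}
z(a,b):=\frac{\Phi_j^\dagger(b^*a)}{\inner ab}-I\in\C^m,\qquad x(a):=z(a,a)\in\R^m.
\end{equation}
These points depend only on the lines through $a$ and $b$, and $z(b,a)=\overline{z(a,b)}$. For unit vectors we have $|z(a,b)|=O(1/|\inner ab|)$. Fix a constant $\Lambda\ge1$ with $|x(a)|\le\Lambda$ for all $j$ and $a$. Put
\begin{equation}
U(z):=u_\sigma(z)+\varepsilon^2\log(1+|z|^2).
\end{equation}
This function is continuous and plurisubharmonic. It satisfies $U(\bar z)=U(z)$ and $\log\frac\varepsilon2\le U(z)\le(1+2\varepsilon^2)\log(2+|z|)$. Let $T_x$ be the second order Taylor polynomial of $h\mapsto U(x+h)$ on $\R^m$, extended to complex $h$.

\begin{lemma}\label{lem:U}
The function $U$ has the following properties.
\begin{enumerate}
\item[(a)] Near any point $z$, the function $U$ and its derivatives of order at most two in real directions are Lipschitz with constant $O(M\log(3+|z|))$.
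\item[(b)] For $|x|\le5\Lambda$ and $|y|\le1$ we have $U(x+iy)\ge\re T_x(iy)+c\varepsilon^2|y|^2-O(M|y|^3)$.
\item[(c)] If $j$ is active and $a,b\in\B_j$ are unit vectors with $\inner ab\neq0$, then
\[
U(z(a,b))+(1+O(\varepsilon^2))\log|\inner ab|\le\tfrac12U(x(a))+\tfrac12U(x(b)).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), move the derivatives onto $\kappa$ and apply Lemma \ref{lem:lipschitz}. We have $\|\kappa\|_{C^4}=O(\varepsilon^{-m-4})$, and we can take $L=O(\log(1/\varepsilon)+\log(3+|z|))$.

For (b), restrict $U$ to the disc $\{x+\zeta y\mid|\zeta|<2\}$. The second term of $U$ makes the Laplacian in $\zeta$ at least $2c\varepsilon^2|y|^2$. By (a), the second derivative in $\re\zeta$ is $U''(x)[y,y]+O(M|y|^3)$. Hence $g(\xi):=U(x+i\xi y)$ satisfies
\[
g''\ge-U''(x)[y,y]+2c\varepsilon^2|y|^2-O(M|y|^3)
\]
as a distribution on $(-2,2)$. Since $g$ is even, $g(1)-g(0)$ is at least half of the right hand side. This is (b).

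For (c), consider the inequality
\begin{equation}\label{CS}
\varphi(z(a,b))+\log|\inner ab|\le\tfrac12\varphi(x(a))+\tfrac12\varphi(x(b)).
\end{equation}
It holds for constant $\varphi$, and it is preserved by maxima and averages. Fix $t$ in the support of $\kappa$, and put
\[
G(Z):=(1-\varepsilon)Z+\ell(Z)(\varepsilon I+t),\qquad
\Psi(Y):=(1-\varepsilon)Y+\tr(\Phi_j(\sigma_0)Y)(\varepsilon I+t_j).
\]
Then $\Psi$ is completely positive and $G\Phi_j^\dagger=\Phi_j^\dagger\Psi$. So $W_\sigma\circ G\circ\Phi_j^\dagger$ is the form of the positive semidefinite tensor $(\Psi^\dagger\Phi_j)^{\otimes N}(\sigma)$. By Lemma \ref{lem:kernel} and the Cauchy--Schwarz inequality, (\ref{CS}) holds for $\varphi(z)=\frac1N\log|W_\sigma(G(I+z))|$. As $G(I+z)=I+(1-\varepsilon)z+t$, it also holds for $u_\sigma$.

It remains to show that $q(z):=\log(1+|z|^2)$ satisfies
\[
q(z(a,b))-\tfrac12q(x(a))-\tfrac12q(x(b))\le O(1)\log(1/|\inner ab|).
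\]
Near the diagonal, the left hand side is a smooth symmetric function of two lines that vanishes on the diagonal. So it vanishes there to second order. Away from the diagonal, use $|z(a,b)|=O(1/|\inner ab|)$.
\end{proof}

Next we approximate $U$ near $\R^m$ by the real part of a holomorphic function. Define
\[
\Omega:=\{|x|\le5\Lambda,\ |y|\le2r\},\qquad\Omega':=\{|x|<4\Lambda,\ |y|<r\}.
\]

\begin{lemma}\label{lem:F}
There is an entire function $F$, real on $\R^m$, whose derivatives of order at most three are $O(M)$ on $\Omega'$, and such that
\begin{align}
\re F&\le U+\eta/4&&\text{on }\Omega,\label{F1}\\
\re F&\le U-\eta&&\text{on }\Omega\setminus\Omega',\label{F2}\\
|F(x)-U(x)|&\le\eta/4&&\text{for real }x\text{ with }|x|\le\Lambda.\label{F3}
\end{align}
\end{lemma}
\begin{proof}
Take a real even smooth function of compact support that equals $1$ near the origin. Let $J$ be its inverse Fourier transform, and put $J_r(z):=r^{-m}J(z/r)$. The function $J$ is entire and decays faster than any power on $\{|y|\le2\}$. Convolution with $J_r$ fixes all polynomials.

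Multiply $U|_{\R^m}$ by a fixed smooth cutoff function that equals $1$ for $|x|\le6\Lambda$, and convolve with $J_r$. This gives an entire function $F_0$. Let $|x|\le5\Lambda$. By Lemma \ref{lem:U}(a), the function being convolved equals $T_x(h)+O(M|h|^3)$ at $x+h$, for all real $h$. It follows that
\[
F_0(x+h)=T_x(h)+O(Mr^3)\qquad\text{for complex $h$ with $|h|\le2r$.}
\]
Cauchy's estimates give the bounds on the derivatives. By Lemma \ref{lem:U}(b) and $Mr^3=\varepsilon\eta$, we have $\re F_0\le U-c\varepsilon^2|y|^2+O(\varepsilon\eta)$ on $\Omega$.

Now put $F(z):=F_0(z)-\eta\sum_iz_i^2/(8\Lambda^2)$. On $\Omega$ we get
\[
\re F\le U-c\varepsilon^2|y|^2-\frac{\eta|x|^2}{8\Lambda^2}+O(\varepsilon\eta).
\]
This implies (\ref{F1}). It also implies (\ref{F2}), because $\varepsilon^2r^2=\eta/\varepsilon$. For real $x$ with $|x|\le\Lambda$ we have $|F(x)-U(x)|\le\eta/8+O(\varepsilon\eta)$.
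\end{proof}

Let $k:=\lfloor(1-\varepsilon)n\rfloor$. Choose a smooth $\chi:\C^m\to[0,1]$ that is supported in $\Omega$ and equals $1$ on $\Omega'$, with $\chi(\bar z)=\chi(z)$ and $|\dbar\chi|=O(1/r)$.

\begin{proposition}\label{prop:P}
There is a polynomial $P$ with real coefficients and degree at most $n$ such that $P=\chi e^{kF}+E$, where
\begin{equation}\label{error}
|E(z)|\le n^{O(1)}(1+|z|)^3e^{k(U(z)-\eta)}\qquad\text{for all }z\in\C^m.
\end{equation}
\end{proposition}
\begin{proof}
By (\ref{F2}), the form $g:=-e^{kF}\dbar\chi$ satisfies $|g|=O(r^{-1}e^{k(U-\eta)})$. It is supported in $\Omega$. Theorem \ref{thm:hormander} with $\varphi=2kU$ gives a solution of $\dbar E=g$ such that
\[
\int|E|^2e^{-2kU}(1+|z|^2)^{-2}=O(r^{-2}e^{-2k\eta}).
\]
Then $P:=\chi e^{kF}+E$ is entire, and $E$ is smooth. By Lemma \ref{lem:U}(a), the function $kU$ varies by $O(1)$ on the ball with centre $z$ and radius $\varrho=1/(nM\log(3+|z|))$. Lemma \ref{lem:pointwise} now gives (\ref{error}).

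It follows that $P$ is a polynomial of degree at most $k(1+2\varepsilon^2)+3\le n$. Replacing $E(z)$ by $\frac12(E(z)+\overline{E(\bar z)})$ makes its coefficients real.
\end{proof}

We define $\tau\in\Sym^n(\B)$ by $W_\tau(I+z)=P(z)$. It is Hermitian. By (\ref{F3}), (\ref{error}) and $\eta\ge n^{-1/2}$,
\begin{equation}\label{diagonal}
\tfrac12e^{kF(x)}\le P(x)\le2e^{kF(x)}\qquad\text{for real $x$ with $|x|\le\Lambda$}.
\end{equation}
If $I+x\succeq0$, then $x=x(a)$ for $a=(I+x)^{1/2}\in\B_0$, so $|x|\le\Lambda$. At such a point $F(x)=u_\sigma(x)+O(\varepsilon^2)$ and $|u_\sigma(x)|=O(\log(1/\varepsilon))$. Since $k/n=1-O(\varepsilon)$, this proves part (ii) of Theorem \ref{thm:shorten}.

\subsection{Positivity of $\tau$}
Fix an active index $j$, and let $d:=\dim\B_j-1$. Let $\mu$ be the uniform probability measure on the unit sphere of $\B_j$. The kernel of $\Phi_j^{\otimes n}(\tau)$ is
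\[
R(a,b):=W_\tau(\Phi_j^\dagger(b^*a))=\inner ab^nP(z(a,b)).
\]
For unit vectors $a,b$ and a form $f$ of degree $n$ on $\B_j$, put
\[
\tilde R(a,b):=R(a,b)e^{-kF(x(a))/2-kF(x(b))/2},\qquad\tilde f(a):=f(a)e^{-kF(x(a))/2}.
\]

\begin{proposition}\label{prop:positive}
For every form $f$ of degree $n$ on $\B_j$,
\[
\iint\tilde R(a,b)\tilde f(b)\overline{\tilde f(a)}\,d\mu(a)\,d\mu(b)\ge c(nM)^{-d}\int|\tilde f|^2\,d\mu .
\]
\end{proposition}
\begin{proof}
Write $\tilde R=R_0+R_1$ according to the decomposition $P=\chi e^{kF}+E$. We ignore the null set where $\inner ab=0$. Observe that $n-3-k(1+O(\varepsilon^2))\ge\varepsilon n/2$. So Lemma \ref{lem:U}(c), together with (\ref{F1}), (\ref{F3}) and (\ref{error}), gives
\begin{equation}\label{far}
|R_0(a,b)|\le e^{n\eta}|\inner ab|^{\varepsilon n/2},\qquad|R_1(a,b)|\le n^{O(1)}e^{-3k\eta/4}.
\end{equation}

Fix a unit vector $a$. The product $\tilde R(a,b)\tilde f(b)$ depends only on the line through $b$. We write this line as $\C(a+w)$ with $w\perp a$, so that $|\inner ab|^2=1/(1+|w|^2)$. Choose $r_1=cr$ so small that $z(a+w,a+w')\in\Omega'$ whenever $|w|,|w'|\le r_1$. On this set define
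\[
\Theta(w,w'):=n\log\inner{a+w}{a+w'}+kF(z(a+w,a+w')).
\]
This function is holomorphic in $w$, and $\Theta(w',w)=\overline{\Theta(w,w')}$. Its derivatives of order at most three are $O(nM)$. Put
\begin{align*}
\Delta(w)&:=\Theta(w,w)+\Theta(0,0)-\Theta(w,0)-\Theta(0,w),\\
g(w)&:=f(a+w)e^{\Theta(0,0)/2-\Theta(w,0)}.
\end{align*}
Then $g$ is holomorphic and $g(0)=\tilde f(a)$. For $|w|\le r_1$, substitution shows that
\begin{equation}\label{local}
R_0(a,b)\tilde f(b)=g(w)e^{-\Delta(w)},\qquad|R_0(a,b)|=e^{-\Delta(w)/2}.
\end{equation}

In the Taylor expansion of $\Delta$, all terms that involve only $w$ or only $\bar w$ cancel. Hence
\begin{equation}\label{taylor}
\Delta(w)=H(w)+O(nM|w|^3),
\end{equation}
where $H$ is a Hermitian quadratic form with $H(w)=O(nM|w|^2)$. At $|w|=r_1$, equations (\ref{far}) and (\ref{local}) give $\Delta(w)\ge c\varepsilon nr_1^2$, because $\eta=\varepsilon^3r^2$. Since $Mr_1=O(\varepsilon^4)$, it follows from (\ref{taylor}) that $H(w)\ge c\varepsilon n|w|^2$. A second use of (\ref{taylor}) gives $\Delta(w)\ge c\varepsilon n|w|^2$ for all $|w|\le r_1$.

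Let $\theta:=1/(8d+12)$ and $r_0:=n^{-1/2+\theta}$. By (\ref{gamma}) we have $r_0<r_1$, $\varepsilon nr_0^2\ge n^\theta$ and $nMr_0^3\le1$. The last estimate for $\Delta$, together with (\ref{far}), shows that $|R_0(a,b)|\le\exp(-cn^\theta)$ whenever $|w|\ge r_0$. The same bound holds for $R_1$ everywhere. For $|w|\le r_0$, equations (\ref{local}) and (\ref{taylor}) give
\[
\bigl|R_0(a,b)\tilde f(b)-g(w)e^{-H(w)}\bigr|=O(nMr_0^3)\,|\tilde f(b)|.
\]

The form $H$, the ball $|w|\le r_0$ and the measure induced by $\mu$ are all invariant under $w\mapsto e^{i\xi}w$. By the mean value property,
\[
\int_{|w|\le r_0}ge^{-H}d\mu=\lambda(a)\tilde f(a),\qquad\lambda(a):=\int_{|w|\le r_0}e^{-H}d\mu\ge c(nM)^{-d}.
\]
The lower bound comes from the ball $|w|\le(nM)^{-1/2}$. Altogether,
\[
\Bigl|\int\tilde R(a,b)\tilde f(b)\,d\mu(b)-\lambda(a)\tilde f(a)\Bigr|\le\int e(a,b)|\tilde f(b)|\,d\mu(b),
\]
where $e(a,b)=O(nMr_0^3)\mathbf 1_{|w|\le r_0}+2\exp(-cn^\theta)$ is a function of $|\inner ab|$ only. By Schur's test, the operator with kernel $e$ has norm
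\[
O(nMr_0^{2d+3})=O(Mn^{-d-1/4})
\]
on $L^2(\mu)$. By (\ref{gamma}), this is $O(n^{-1/8})(nM)^{-d}$, and the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shorten}]
It remains to prove (i) and (iii). Let $f_1,f_2,\ldots$ be a basis of the forms of degree $n$ on $\B_j$ such that the $\tilde f_p$ are orthonormal in $L^2(\mu)$. Write $R(a,b)=\sum R_{pq}f_p(a)\overline{f_q(b)}$. Proposition \ref{prop:positive} says that $(R_{pq})\succeq c(nM)^{-d}I$. So $R$ is a positive semidefinite kernel, and (i) follows from Lemma \ref{lem:kernel}.

For (iii), take $j=0$ and expand the kernel $W_Y(b^*a)$ in the same basis. Its matrix is positive semidefinite. Its trace is $\int W_Y(a^*a)e^{-kF(x(a))}d\mu(a)$, which is at most $2$ by (\ref{diagonal}). So this matrix is at most $2I\preceq O((nM)^d)(R_{pq})$. Now apply Lemma \ref{lem:kernel} again.
\end{proof}

\subsection{The rate of convergence}
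For the relative entropy we need one more lemma. It passes from a test that accepts $\rho^{\otimes n}$ with small probability to a bound on an expectation. Replacing a few tensor factors by $\sigma_0$ for such a purpose is the blurring idea of Lami \cite{Lami}. We combine it with Carleman's method for recovering an analytic function from its values on an arc.

\begin{lemma}\label{lem:amplify}
Let $\tau\in\F_n$, $A\ge0$ and $0<\alpha\le\frac12$. Suppose that $T\in\B^{\otimes n}$ satisfies
\[
0\preceq T\preceq I,\qquad T\preceq e^{nA}\tau,\qquad\tr(\rho^{\otimes n}T)\ge e^{-n\alpha^2}.
\]
Then there is a $\hat\tau\in\F_n$ with
\[
-\tfrac1n\tr(\rho^{\otimes n}\log\hat\tau)\le A+O(\alpha)+O(e^{-2n\alpha^2}\log(1/\alpha)).
\]
\end{lemma}
\begin{proof}
Regard $\B$ and $\B^{\otimes n}$ as Hilbert spaces with the trace inner product, and let $L(Y)$ denote left multiplication by $Y$. Put $\psi:=\rho^{1/2}$ and $\xi:=L(T)\psi^{\otimes n}$. Writing $\xi\xi^*$ for the rank one operator of the vector $\xi$, we have $\|\xi\|\le1$ and $\xi\xi^*\preceq L(T)\preceq e^{nA}L(\tau)$.

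Let $V_\zeta$ be the operator that fixes $\psi$ and multiplies $\psi^\perp$ by $\zeta$. The vector $V_\zeta^{\otimes n}\xi$ is a polynomial in $\zeta$. Its value at $0$ is $p\psi^{\otimes n}$, where $p:=\tr(\rho^{\otimes n}T)$.

Give the unit circle its uniform probability measure, and let $\Gamma$ be the arc of measure $\alpha$ centred at $1$. Let $h$ be the outer function on the unit disc with $\log|h|=2n\alpha(1-\alpha)$ on $\Gamma$ and $\log|h|=-2n\alpha^2$ on the rest of the circle. The mean of $\log|h|$ is zero, so $h(0)=1$. Therefore
\[
\psi^{\otimes n}=p^{-1}\int h(\zeta)V_\zeta^{\otimes n}\xi=\xi'+\xi'',
\]
where $\xi'$ is the contribution of $\Gamma$. We have $\|\xi''\|\le e^{-n\alpha^2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{arc}
\xi'\xi'^*\preceq e^{n(A+O(\alpha))}\int_\Gamma V_\zeta^{\otimes n}L(\tau)(V_\zeta^*)^{\otimes n}.
\end{equation}

For $\zeta\in\Gamma$ write $V_\zeta=I+S$, so that $\|S\|\le\pi\alpha$. For every operator $X$,
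\[
(1+\alpha)X+(1+\alpha^{-1})SXS^*-V_\zeta XV_\zeta^*=\alpha^{-1}(\alpha I-S)X(\alpha I-S)^*.
\]
The map $Y\mapsto\tr(Y)L(\sigma_0)$ lies in the interior of the cone of completely positive maps, so an $O(\alpha^2)$ multiple of it dominates $Y\mapsto SL(Y)S^*$. Hence, in the completely positive order, $Y\mapsto V_\zeta L(Y)V_\zeta^*$ is dominated by $(1+O(\alpha))L\circ\mathcal N$. Here
\[
\mathcal N(Y):=(1-\alpha')Y+\alpha'\tr(Y)\sigma_0,
\]
for some $\alpha'\in[c\alpha,1]$ that does not depend on $\zeta$. Domination between completely positive maps passes to tensor powers. With $\hat\tau:=\mathcal N^{\otimes n}(\tau)$, equation (\ref{arc}) therefore gives $\xi'\xi'^*\preceq e^{nA'}L(\hat\tau)$, where $A\le A'\le A+O(\alpha)$.

The $\Phi_j$ preserve traces, so partial traces of $\tau$ are feasible. Hence $\hat\tau\in\F_n$. Moreover $\hat\tau\succeq(\alpha'\sigma_0)^{\otimes n}$, so $-\log\hat\tau\preceq O(n\log(1/\alpha))I$.

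Let $Q$ be the spectral projection of $L(\hat\tau)$ for the eigenvalues below $e^{-n(A'+2\alpha^2)}$. Then $\|Q\xi'\|\le e^{-n\alpha^2}$, and so $\|Q\psi^{\otimes n}\|^2\le4e^{-2n\alpha^2}$. The number $-\tr(\rho^{\otimes n}\log\hat\tau)$ is the expectation of $-\log L(\hat\tau)$ in the unit vector $\psi^{\otimes n}$. Splitting it according to $Q$ and $I-Q$ gives the lemma.
\end{proof}

\begin{theorem}\label{thm:rate}
For a regular system there are $K,\delta>0$ such that, for all $n\ge1$, all nonzero $C\succeq0$ and all density matrices $\rho$ in $\B$,
\[
0\le\log v(C)-\tfrac1n\log v_n(C)\le Kn^{-\delta},\qquad0\le\tfrac1nD_n(\rho)-D(\rho)\le Kn^{-\delta}.
\]
\end{theorem}
\begin{proof}
We take $\delta:=\gamma/3$. The lower bounds hold by definition. The feasible point $\sigma_0^{\otimes n}$ shows that both differences are $O(1)$, so we may assume that $n$ is large.

Let $\sigma\in\F_N$, and let $\tau$ be given by Theorem \ref{thm:shorten}. By (ii) and (\ref{sandwich}), we have $\log\tr\tau=O(n\beta)$. After rescaling, $\tau$ lies in $\F_n$ and still satisfies (ii) and (iii). By homogeneity, (ii) and (\ref{sandwich}) also give
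\[
W_\tau(C)^{1/n}\ge e^{-O(\beta)}W_\sigma(C)^{1/N}.
\]
Taking the supremum over $N$ and $\sigma$ proves the first estimate.

For the second, let $A>D(\rho)-\tr(\rho\log\rho)$. There are an $n_0$ and a positive definite $\omega\in\F_{n_0}$ with $-\tr(\rho^{\otimes n_0}\log\omega)<n_0A$. Let $N\ge n$ be a multiple of $n_0$, and put $\sigma:=\omega^{\otimes N/n_0}$. Let $\Pi$ be the spectral projection of $\sigma$ for the eigenvalues that are at least $e^{-NA}$. By the law of large numbers we can choose $N$ so that
\begin{equation}\label{Pi}
\Pi\preceq e^{NA}\sigma,\qquad\Pi\preceq I,\qquad\tr(\rho^{\otimes N}\Pi)\ge\tfrac12.
\end{equation}

Apply Theorem \ref{thm:shorten} to $\sigma$ and to $\Pi/\tr\Pi$. This gives $\tau\in\F_n$ and $\tau'\succeq0$. Put $T:=(\tr\Pi)^{n/N}\tau'$. We claim that for all $Z\succeq0$,
\begin{equation}\label{T}
W_T(Z)\le e^{n(A+O(\beta))}W_\tau(Z),\quad W_T(Z)\le e^{O(n\beta)}(\tr Z)^n,\quad W_T(\rho)\ge e^{-O(n\beta)}.
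\end{equation}
We may assume that $\ell(Z)=1$, so that $\tr Z\ge1$. The first inequality follows from (ii) and the first part of (\ref{Pi}), by comparing the integrands in (\ref{defu}). Recall that the maximum there is attained by its first term. The other two follow from (ii), (\ref{sandwich}) and the other two parts of (\ref{Pi}).

By (iii), the first inequality in (\ref{T}) gives $T\preceq e^{n(A+O(\beta))}\tau$. Next, left multiplication by $T$ on $\Sym^n(\B)$ is positive semidefinite and has the same norm as $T$. Its trace is $\dim\Sym^n(\B)$ times the average of $W_T(aa^*)$ over the sphere $\tr(aa^*)=1$. So the second inequality gives $T\preceq e^{O(n\beta)}I$.

A multiple $e^{-O(n\beta)}T$ now satisfies the hypotheses of Lemma \ref{lem:amplify}, with $\alpha$ a constant multiple of $\sqrt\beta$. We obtain
\[
\tfrac1nD_n(\rho)\le A+\tr(\rho\log\rho)+O(\sqrt\beta).
\]
Let $A$ decrease to $D(\rho)-\tr(\rho\log\rho)$, and note that $\sqrt\beta=O(n^{-\delta})$.
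\end{proof}

\subsection{Computing the limits}
\begin{theorem}\label{thm:algorithm}
Fix a regular system given by matrices with algebraic entries. Given $\epsilon>0$ and a matrix $C$ or $\rho$ with entries in $\mathbb Q(i)$, the number $\log v(C)$ or $D(\rho)$ can be computed to within $\epsilon$ in time polynomial in $1/\epsilon$ and the length of the input.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:rate}, it suffices to find $\log v_n(C)$ or $D_n(\rho)$ to within an additive constant, for some $n$ that is polynomial in $1/\epsilon$.

The space $\Sym^n(\B)$ has dimension $n^{O(1)}$. We use the basis of symmetrized tensor products of a fixed Hermitian basis of $\B$. In this basis the maps $\Phi_j^{\otimes n}$ and the functional $\tr(\,\cdot\,C^{\otimes n})$ are found by expanding products of linear forms. The block diagonalization of \cite{Gijswijt} is computable in polynomial time, so we can test membership in $\F_n$. Within the Hermitian symmetric tensors of trace one, $\F_n$ contains a ball of radius $e^{-O(n)}$ around $\sigma_0^{\otimes n}$, and it lies in a ball of radius $e^{O(n)}$. Also $v_n(C)\ge(c\|C\|)^n$. The ellipsoid method \cite[Section 4.3]{GLS} therefore finds $v_n(C)$ to within a factor $2$ in polynomial time.

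For $D_n(\rho)$, add the constraint $\sigma\succeq\frac12\sigma_0^{\otimes n}$. The logarithm is operator monotone, so replacing $\sigma$ by $\frac12(\sigma+\sigma_0^{\otimes n})$ shows that this costs at most $\log2$. On the smaller set the objective is convex and $e^{O(n)}$-Lipschitz. It can be evaluated to polynomially many digits by computing $\log\sigma$ block by block. The ellipsoid method applies again.
\end{proof}

\section{The general case}
We now drop regularity. Uncomputable capacities are known for channels with memory \cite{Elkouss}. In the following theorem all the data are tensor powers, and each finite problem is a linear program.

\begin{theorem}\label{thm:undecidable}
From a Turing machine one can compute a rational system on an algebra of diagonal matrices, with diagonal target algebras, and a diagonal projection $C$ of rank one, such that all $\F_n$ are nonempty and the following holds. If the machine runs forever from some configuration, then $v_n(C)=0$ for all $n$. Otherwise $v(C)\ge\frac12$. Consequently no algorithm distinguishes $v(C)=0$ from $v(C)\ge\frac12$ for general systems.
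\end{theorem}

A configuration consists of a state and an arbitrary two-way infinite tape. Hooper \cite{Hooper} proved that it is undecidable whether a machine runs forever from some configuration. So the last sentence of the theorem follows from the others. For $\rho=C$ we have $D_n(\rho)=-\log v_n(C)$, so $D(\rho)$ cannot be approximated either.

We use the usual encoding of a machine by a piecewise affine map \cite{BBKT,Moore}. Let the tape symbols be $0,\ldots,g-1$ and put $b:=2g+1$. Encode a half tape $s_1s_2\cdots$ by $\sum_i(2s_i+1)b^{-i}$. Encode a configuration with state number $q$ and half tapes $\xi,\xi'$ by $(2q+\xi,\xi')\in\R^2$. The state and the two leading symbols determine a closed rectangle that contains this point in its interior. Let $R_e$ run over the rectangles in which the machine does not halt. They are disjoint, and on each of them one step of the machine is an invertible rational affine map $f_e$. Together these define a continuous map $f$ on $R:=\bigcup R_e$.

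The machine runs forever from some configuration if and only if $f$ has an infinite orbit in $R$. To obtain a configuration from an arbitrary point, read off symbols for as long as this is possible and fill the remaining cells arbitrarily.

\begin{lemma}\label{lem:lyapunov}
If $f$ has no infinite orbit, then there is a real polynomial $p$ with $p\circ f>2p>0$ on $R$.
\end{lemma}
\begin{proof}
Suppose that no function $p\circ f-p$ is positive on $R$. By the Hahn--Banach theorem, some probability measure on $R$ annihilates all these functions. This measure is $f$-invariant, so almost every point has an infinite orbit, a contradiction. Given $p$ with $p\circ f>p$, add a constant to make it positive and take a large power.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:undecidable}]
Give $\R^4$ the coordinates $(h,x,y,t)$, and let $P_e:=\{1\}\times R_e\times[0,1]$. Let $A_e$ be the invertible linear map that sends $(1,x,y,t)$ to $(1,f_e(x,y),t/2)$. Let $\mathcal Z$ be the direct sum of a line $\R o$, a copy $Z$ of $\R^4$, and two more copies $Z_e,Z_e'$ for each $e$. We call these summands blocks, and write $\nu$ for the number of copies of $\R^4$.

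A real form $W$ on $\mathcal Z$ is \emph{positive on} a list of vectors $a_1,\ldots,a_l$ if $W(\sum y_ia_i)$ has nonnegative coefficients in the $y_i$. A \emph{link} from one block to another is a list of pairs $(a_i,b_i)$, with $a_i$ in the first block and $b_i$ in the second. We use four links for each $e$:
\begin{itemize}
\item from $Z$ to $Z_e$, and from $Z_e$ to $Z_e'$, the pairs $(a,a)$, where $a$ runs over the vertices of $P_e$;
\item from $Z_e'$ to $Z$, the pairs $(a,A_ea)$ for the same vertices;
\item from $\R o$ to $Z_e$, the pair $(o,\nu c_e)$, where $c_e$ is the centre of $P_e$.
\end{itemize}
Call $W$ \emph{admissible} if it vanishes on the hyperplane $t=0$ of $Z$ and, for each link, is positive on the list consisting of all $a_i$ and all $b_i-a_i$. Vanishing on a subspace is the same as positivity on a basis together with its negatives. For an admissible form and each link,
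\begin{equation}\label{link}
0\le W\Bigl(\sum y_ia_i\Bigr)\le W\Bigl(\sum y_ib_i\Bigr)\qquad\text{for all }y\ge0.
\end{equation}

These conditions come from a system. Take as alphabet the vectors $o$ and $0$, and the other standard basis vectors of $\mathcal Z$ with both signs. Let $\B$ be the algebra of diagonal matrices indexed by this alphabet. A symmetric density matrix $\sigma\in\B^{\otimes n}$ is a probability distribution on words $w$, and it determines the form $W(z):=\mathbb E\prod_{i=1}^n(w_i\cdot z)$. Positivity of $W$ on a list is the condition $\Phi^{\otimes n}(\sigma)\succeq0$, where the entries of $\Phi$ are the inner products of the listed vectors with the letters.

Let $C$ be the projection on the letter $o$. Then $\tr(\sigma C^{\otimes n})=W(o)$. Every form $W$ with $W(o)\ge0$ and $\|W\|_1\le1$ arises from some $\sigma$, where $\|W\|_1$ is the sum of the absolute values of the coefficients. The form $W=0$ shows that $\F_n$ is nonempty.

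Suppose that the machine runs forever from a configuration $(x,y)\in R_e$, and let $W$ be admissible. By (\ref{link}), the values of $W$ along the orbit of $(1,x,y,\frac12)$ in $Z$ are nonnegative and nondecreasing. They tend to zero, since the orbit is bounded and $t\to0$. So they are all zero, and $W$ also vanishes at the copy of $(1,x,y,\frac12)$ in $Z_e$. This point is a strictly positive combination of the vertices of $P_e$, on which $W$ is positive. Hence $W$ vanishes on the whole copy of $P_e$ in $Z_e$. The link from $\R o$ now gives $W(o)=0$.

Suppose instead that the machine halts from every configuration. Let $\tilde p(h,x,y)$ be the homogenization of the polynomial in Lemma \ref{lem:lyapunov}, and put $G:=t\,\tilde p\,h^l$. P\'olya's theorem \cite[Section 2.24]{HLP} says that a form which is strictly positive on the standard simplex has positive coefficients after multiplication by a large power of $\sum y_i$. So for large $l$, both $G$ and $G\circ A_e-G$ are positive on the vertices of $P_e$, for every $e$. Let $n_0$ be the degree of $G$. Assign the form $G$ to each copy of $\R^4$, and the form $\lambda z_o^{n_0}$ to $\R o$, where $0<\lambda\le\min_eG(\nu c_e)$. Denote the form assigned to a block $u$ by $G_u$.

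For each link, say from $u$ to $u'$, there is a linear map $L$ with $a_i=Lb_i$. Let $W$ be the sum of all $G_u(z_u)$ and, for each link, the term
\[
G_u(z_u+Lz_{u'})-G_u(z_u)-G_u(Lz_{u'}).
\]
This term vanishes when $z_u=0$ or $z_{u'}=0$, and no two links join the same pair of blocks. Hence for each link
\[
W\Bigl(\sum y_ia_i+\sum y_i'(b_i-a_i)\Bigr)=G_u\Bigl(\sum y_ia_i\Bigr)+G_{u'}\Bigl(\sum y_i'b_i\Bigr)-G_u\Bigl(\sum y_i'a_i\Bigr).
\]
The right hand side has nonnegative coefficients. So $W$ is admissible, and $W(o)=\lambda$.

Finally, let $H$ be the linear form $z_o+\nu^{-1}\sum h$, where the sum is over the copies of $\R^4$. It is nonnegative on the $a_i$ and zero on the $b_i-a_i$, and $\|H\|_1=2$. Thus $WH^{n-n_0}$ is admissible, and $v_n(C)\ge\lambda2^{n_0-n}/\|W\|_1$ for all $n\ge n_0$.
\end{proof}

\section{Examples from quantum information and coding theory}\label{sec:examples}

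\subsection*{States with positive partial transpose}
Let $\B=\C^{p\times p}\otimes\C^{q\times q}$, and let $\Phi_1$ transpose the second factor. This map is bijective, preserves the trace and fixes $\sigma_0=I/(pq)$. So the system is regular. For fixed $p$ and $q$, the regularized PPT relative entropy of entanglement is therefore within $O(n^{-\delta})$ of its normalized $n$-copy value, uniformly over all states. By Theorem \ref{thm:algorithm} it can be approximated in time polynomial in the inverse of the error.

The same holds for the exponent $\log v(C)$ of the largest overlap of $C^{\otimes n}$ with a PPT state. This overlap is not multiplicative. If $p=q\ge3$ and $C$ is the projection on the antisymmetric subspace, then $v_1(C)=\frac12$, whereas $v_2(C)\ge\frac{p-1}{2p}>\frac14$; compare \cite{WernerHolevo}.

\subsection*{States with nonnegative Wigner function}
Let $p$ be an odd prime and $\B=\C^{p\times p}$. The phase point operators $A_u$, $u\in\mathbb Z_p^2$, form a Hermitian basis of $\B$ with $\tr A_u=1$ and $\sum_uA_u=pI$; see \cite{Veitch}. The Wigner transform $\Phi_1(\sigma):=\mathrm{diag}(\tr(\sigma A_u)/p)_u$ is injective and trace preserving, and it sends $I/p$ to $I/p^2$. So Theorems \ref{thm:rate} and \ref{thm:algorithm} apply to the regularized relative entropy with respect to the states with nonnegative Wigner function.

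\subsection*{Energy of codes in an association scheme}
Consider a symmetric association scheme on a set $X$, with classes $0,\ldots,d$ and second eigenmatrix $Q$. For a code in $X^n$ and a word $w\in\{0,\ldots,d\}^n$, let $x(w)$ be the fraction of ordered pairs of codewords whose classes, position by position, are given by $w$. Fix a positive function $f$ on the classes and a rate $R>0$. Every code of size at most $e^{Rn}$ has mean energy $\inner{f^{\otimes n}}{x}$ at least
\[
e_n:=\min\Bigl\{\inner{f^{\otimes n}}{x}\Bigm| x\ge0,\ (Q^\transp)^{\otimes n}x\ge0,\ \sum_wx(w)=1,\ x(0\cdots0)\ge e^{-Rn}\Bigr\}.
\]
This is a linear programming bound for energy, with the diagonal pairs included. See \cite{CohnZhao} for such bounds in the Hamming scheme. The sequence $e_n$ is submultiplicative, so $\frac1n\log e_n$ tends to its infimum.

Let $\delta_0$ be the unit vector at the index $0$. The vectors $g:=\mathbf 1+\delta_0$ and $g':=\delta_0+|X|^{-1}\mathbf 1$ are positive, and $g=Qg'$. With entrywise products and quotients, the map $\Phi_1(\sigma):=g'\cdot Q^\transp(\sigma/g)$ is therefore bijective and trace preserving. If $\mathbf v$ is the vector of valencies, then $g\cdot(\delta_0+\mathbf v)$ and its image are both positive. So the system is regular.

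Take an optimal $x$ of length $N$, and apply Theorem \ref{thm:shorten} to the normalization of $g^{\otimes N}\cdot x$. Use both sides of (\ref{sandwich}) at the positive vectors $\mathbf 1/g$ and $f/g$, and its left side at $\delta_0/g$. This gives a solution of length $n$ for the rate $R+O(\beta)$, with value at most $e_N^{n/N}e^{O(n\beta)}$. Appending $O(n\beta)$ positions in class $0$ restores the rate $R$. Hence $\frac1n\log e_n$ is within $O(n^{-\delta})$ of its limit, with a constant that depends on the scheme, $f$ and $R$.

\end{document}
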